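\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Universal Multi-Objective Prediction of Unbounded Ergodic Processes and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player predicts an unknown stationary and ergodic process and wants to minimize one average loss while several others stay below given thresholds. Uziel and El-Yaniv treated this problem for bounded processes and convex losses, assuming strict feasibility given almost every past and a unique Lagrange multiplier with a known bound. We identify the optimal value, which can be smaller than their benchmark. We then give a deterministic strategy that needs only a compact action set and losses that are continuous in the action and have an integrable envelope. It meets the constraints whenever any strategy can, and the lower limit of its average loss is then optimal. If the constraints are strictly feasible on average, the average loss converges to the optimum. This last hypothesis cannot be dropped in general. For a finite alphabet and one constraint, we determine exactly when it can be dropped, for all but at most two values of the threshold.
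\end{abstract}

\section{Introduction}

Many sequential decision problems come with a budget. An investor seeks growth subject to a cap on risk, and a detector seeks few misses subject to a cap on false alarms. For a single loss and a stationary and ergodic source, the best long-run average was identified by Algoet \cite{Algoet1994}, and it can be attained without knowing the source \cite{Algoet1992,MYG1996,GyorfiL2005,Nobel2003}. With several losses the player must also decide in which situations the budget is best spent.

For i.i.d.\ constraints the problem is well understood. Primal-dual methods were given by \cite{MahdaviYJ2013} and \cite{YuNW2017}, and recently Yu, Lee and Lee \cite{YuLL2026} obtained regret and constraint violation of order $\sqrt N$, up to a logarithm, without Slater's condition. For arbitrary sequences, even the best fixed feasible action is out of reach \cite{MannorTY2009}. Neely \cite{Neely2010} allows ergodic data in a scheduling model in which the current state is seen before the action is chosen.

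The closest work is that of Uziel and El-Yaniv \cite{UzielE2017}, who introduced the constrained prediction problem for stationary and ergodic processes and adapted their method to portfolios in \cite{UzielE2017b}. Their main theorem states that a histogram-based algorithm, MHA, satisfies the constraint and attains a value $\V^*$, defined by imposing the constraint conditionally on the infinite past. They assume a compact observation space, jointly continuous losses that are convex in the action, a strictly feasible action given almost every past, and a unique optimal multiplier with a known upper bound. They leave the unbounded case open.

We improve this theorem, with a different algorithm, in three respects.
\begin{enumerate}
\item We attain the optimal value $\V$ among all strategies that satisfy the constraints. It equals $\V^*$ when the multiplier does not depend on the past, and it can be strictly smaller otherwise.
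\item We allow unbounded observations and losses, under a first-moment condition. We need no convexity, no continuity in the observation and no assumption on multipliers. Strict feasibility is required only on average.
\item Without strict feasibility, the same strategy still satisfies the constraints whenever this is possible, and its average loss has lower limit $\V$. We prove that no strategy can, in general, turn this lower limit into a limit. So Slater's condition, which is dispensable for i.i.d.\ data, is not dispensable for ergodic data.
\end{enumerate}

Several of our tools are borrowed. We forecast bounded quantities by aggregating quantized experts, as in \cite{GyorfiL2005,Nobel2003}. Responding to forecasts in constrained play appears in \cite{MannorTY2009}. Our steering rule is a form of Blackwell's \cite{Blackwell1956}, and its analysis over windows follows the multi-slot drift method of \cite{Neely2010}. We average random sets through their support functions, as in \cite{ArtsteinV1975}. The negative result follows the tradition of defeating a procedure at successive time scales \cite{Bailey1976,Ryabko1988,OrnsteinW1990}, and it uses the adding machine, as \cite{MorvaiW2011} does. To these we add a forecaster that works under a first moment, a target selection rule that needs no convergence rates, and a construction that keeps a sequence of processes exactly on the boundary of feasibility.

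\paragraph{Outline}
Section~\ref{sec:form} sets up the game. Section~\ref{sec:opt} shows that $\V$ is a lower bound and compares it with $\V^*$. Section~\ref{sec:alg} presents the algorithm and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:limits} examines the need for strict feasibility.

\section{Problem Formulation}
\label{sec:form}

Let the observation space $\cX$ be a standard Borel space and let the action space $\cY$ be a compact metric space. The loss vector
\[
\ell=(u,c_1,\ldots,c_m):\cY\times\cX\to\R^{m+1}
\]
is continuous in its first argument and measurable in its second. We write vectors as $z=(z^0,\ldots,z^m)$ and denote the Euclidean norm by $|z|$. Given thresholds $\gamma\in\R^m$, the \emph{violation} of $z$ is the convex, $1$-Lipschitz function
\[
d(z)=\max_{1\le j\le m}(z^j-\gamma_j)_+ .
\]
The map $F(x)=\ell(\cdot,x)$ is Borel from $\cX$ into the separable Banach space $C(\cY;\R^{m+1})$, whose supremum norm we denote by $\|\cdot\|$. A process $(X_n)_{n\in\mathbb Z}$ is \emph{admissible} if it is stationary and ergodic and
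\[
\kappa:=\E\|F(X_0)\|=\E\max_{y\in\cY}|\ell(y,X_0)|<\infty .
\]

In round $n\ge1$ a strategy chooses $y_n\in\cY$ as a measurable function of $X_1^{n-1}=(X_1,\ldots,X_{n-1})$, and then observes $X_n$. It may also use a random seed $\xi$ independent of the process, although our algorithm does not. Put
\[
\bar\ell_N=\frac1N\sum_{n=1}^N\ell(y_n,X_n),\qquad \bar u_N=\frac1N\sum_{n=1}^N u(y_n,X_n).
\]

\begin{defn}[$\gamma$-boundedness, \cite{UzielE2017}]
A strategy is $\gamma$-bounded on a process if $d(\bar\ell_N)\to0$ almost surely.
\end{defn}

Let $\cF_n$ be the $\sigma$-algebra generated by $(X_i)_{i\le n}$.

\begin{defn}[Feasibility and value]
The \emph{loss region} $K$ of an admissible process is the closed convex hull of the vectors $\E\,\ell(f,X_0)$, where $f$ ranges over the $\cF_{-1}$-measurable $\cY$-valued variables. The process is \emph{feasible} if $d(z)=0$ for some $z\in K$. It is \emph{strictly feasible} if some $z\in K$ has $z^j<\gamma_j$ for $j=1,\ldots,m$. The \emph{value} of a feasible process is
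\[
\V=\min\{z^0: z\in K,\ d(z)=0\}.
\]
\end{defn}

Since $|z|\le\kappa$ on $K$, the region is compact and the minimum exists.

\begin{defn}[$\gamma$-universality]
A strategy is $\gamma$-universal on a class of feasible processes if, on each of them, it is $\gamma$-bounded and $\bar u_N\to\V$ almost surely.
\end{defn}

We will work with the conditional loss functions
\[
M_n=\E[F(X_n)\mid\cF_{n-1}]\in C(\cY;\R^{m+1}),
\]
obtained by integrating $F$ against a regular conditional law of $X_n$ given the infinite past. We choose versions for which $(X_n,M_n)$ is stationary and ergodic. Every minimization in our strategies is of a function that is continuous in the variable and measurable in the data, over a compact set that depends measurably on the data. Minimizers can therefore be chosen measurably \cite[Theorem 18.19]{AliprantisB2006}, and we always do so.

\section{Optimality of $\V$}
\label{sec:opt}

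We show here that the average loss vector of every strategy approaches $K$. Two lemmas come first. One describes $K$, and the other supplies the laws of large numbers. The process is admissible throughout the section.

For $a\in\R^{m+1}$ and $\phi\in C(\cY;\R^{m+1})$, put
\[
s(a,\phi)=\min_{y\in\cY}\langle a,\phi(y)\rangle,\qquad \sigma(a)=\min_{z\in K}\langle a,z\rangle .
\]
The function $s$ is $\|\phi\|$-Lipschitz in $a$ and $|a|$-Lipschitz in $\phi$.

\begin{lemma}[The loss region]
\label{lem:region}
For all $a,b\in\R^{m+1}$ we have $\sigma(a)=\E\,s(a,M_0)$ and
\begin{multline}
\label{eq:face}
\min\{\langle b,z\rangle: z\in K,\ \langle a,z\rangle=\sigma(a)\}\\
=\E\min\{\langle b,M_0(y)\rangle: y\in\cY,\ \langle a,M_0(y)\rangle=s(a,M_0)\}.
\end{multline}
\end{lemma}

\begin{proof}
If $f$ is $\cF_{-1}$-measurable, then $\E\,\ell(f,X_0)=\E M_0(f)$. Hence $\langle a,\E\,\ell(f,X_0)\rangle\ge\E\,s(a,M_0)$, with equality when $f$ minimizes $\langle a,M_0(\cdot)\rangle$. This proves the first identity.

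Let $C\subset\R^{m+1}$ be compact and let $C_a$ be the set of minimizers of $\langle a,\cdot\rangle$ on $C$. For $t>0$, let $z_t$ minimize $\langle a+tb,\cdot\rangle$ on $C$. Then
\[
\langle b,z_t\rangle\le\frac{\min_C\langle a+tb,\cdot\rangle-\min_C\langle a,\cdot\rangle}{t}\le\min_{C_a}\langle b,\cdot\rangle .
\]
All limit points of $z_t$ as $t\downarrow0$ lie in $C_a$, so the quotient tends to the right-hand side. Apply this to $C=K$ and to $C=M_0(\cY)$. In the second case the quotient is bounded in absolute value by $|b|\,\|M_0\|$. The first identity and dominated convergence now give \eqref{eq:face}.
\end{proof}

For $t\ge0$ and $T\ge1$, define
\[
W_{t,T}=\sup_{|a|\le1}\Bigl|\sum_{n=t+1}^{t+T}\bigl(s(a,M_n)-\sigma(a)\bigr)\Bigr| .
\]

\begin{lemma}[Ergodic averages]
\label{lem:lln}
\begin{enumerate}
\item[(i)] $W_{0,T}/T\to0$ almost surely and in $L^1$.
\item[(ii)] For every strategy, $\bar\ell_N-\frac1N\sum_{n=1}^NM_n(y_n)\to0$ almost surely.
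\end{enumerate}
\end{lemma}

\begin{proof}
(i) Restricting the supremum to a finite $\varepsilon$-net of the unit ball changes $W_{0,T}/T$ by at most $\varepsilon(\kappa+\frac1T\sum_{n=1}^T\|M_n\|)$. Apply the ergodic theorem, in its almost sure and $L^1$ forms, to $\|M_n\|$ and to $s(a,M_n)$ for each $a$ in the net. Then let $\varepsilon\to0$.

(ii) For an integer $b$, put $F_b=F\one\{\|F\|\le b\}$, $G_b=\|F-F_b\|$ and $M_{b,n}=\E[F_b(X_n)\mid\cF_{n-1}]$. The vectors $F_b(X_n)(y_n)-M_{b,n}(y_n)$ are bounded martingale differences for the filtration generated by $\cF_n$ and $\xi$. Their averages tend to zero almost surely. They differ from $\ell(y_n,X_n)-M_n(y_n)$ by at most
\[
G_b(X_n)+\E[G_b(X_n)\mid\cF_{n-1}].
\]
This sequence is stationary and ergodic, and its mean $2\E G_b(X_0)$ tends to zero as $b\to\infty$.
\end{proof}

\begin{thm}[Optimality of $\V$]
\label{thm:lower}
For every strategy, $\dist(\bar\ell_N,K)\to0$ almost surely. In particular, if the strategy is $\gamma$-bounded, then the process is feasible and $\liminf_N\bar u_N\ge\V$ almost surely.
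\end{thm}

\begin{proof}
Put $v_N=\frac1N\sum_{n=1}^NM_n(y_n)$. Since $K$ is compact and convex,
\[
\dist(v_N,K)=\max_{|a|\le1}\bigl(\sigma(a)-\langle a,v_N\rangle\bigr)\le W_{0,N}/N .
\]
Lemma~\ref{lem:lln} gives the first claim. Thus $\bar\ell_N$ is almost surely bounded, and for a $\gamma$-bounded strategy its limit points lie in $K\cap\{d=0\}$.
\end{proof}

We can now compare $\V$ with the benchmark of \cite{UzielE2017}. There $m=1$, the losses are convex, it is assumed that $\min_yM_0^1(y)<\gamma$ almost surely, and
\[
\V^*=\E\min\{M_0^0(y): y\in\cY,\ M_0^1(y)\le\gamma\}.
\]
By Lemma~\ref{lem:region}, such a process is strictly feasible. Taking $f$ to be a solution of the inner problem shows that $\V\le\V^*$. If the inner problem has a nonrandom optimal multiplier $\lambda$, then $\V^*=\sigma((1,\lambda))-\lambda\gamma\le\V$, and the two values agree.

Uniqueness of the multiplier for each past is not enough for equality. Let $X_n$ alternate between $1$ and $2$ with a uniformly random phase, and take $\cY=[0,1]$, $u(y,x)=-xy$, $c_1(y,x)=y$ and $\gamma=1/2$. The inner problem has the solution $y=1/2$ and the unique multiplier $X_0$, so $\V^*=-3/4$. However, playing $y_n=\one\{X_{n-1}=1\}$ for $n\ge2$ is $\gamma$-bounded and has average loss $-1$. Thus the optimality claims in Theorems~1 and~3 of \cite{UzielE2017} fail in general when the multiplier depends on the past.

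\section{Forecasting, Selection and Tracking}
\label{sec:alg}

\begin{algorithm}[tb]
\caption{Forecast, Select and Track (FST)}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} the loss $\ell$ and the thresholds $\gamma$. Set $R_0=0$ and $\mathcal L=\emptyset$.
\FOR{$n=1,2,\ldots$}
\STATE Compute the forecast $\hat M_n$ of Lemma~\ref{lem:forecast} and the set $\hat K_n$ of \eqref{eq:Khat}.
\IF{$n=k!$ for some $k\ge1$}
\STATE For integers $r\ge1$, put $\Phi_k(r)=\min\{z^0+r\,d(z): z\in\hat K_n\}$.
\STATE Let $r_k$ be the least $r\ge1$ with $(r,\lfloor r\Phi_k(r)\rfloor)\notin\mathcal L$. Add that pair to $\mathcal L$.
\STATE Let $\zeta_k$ minimize $z^0+r_k\,d(z)$ over $\hat K_n$.
\ENDIF
\STATE Set the target $z_n=\zeta_k$, where $k!\le n<(k+1)!$.
\STATE Play $y_n\in\arg\min_{y\in\cY}\langle R_{n-1},\hat M_n(y)\rangle$ and observe $X_n$.
\STATE Set $R_n=R_{n-1}+\hat M_n(y_n)-z_n$.
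\ENDFOR
\end{algorithmic}
\end{algorithm}

Our strategy, FST, is given in Algorithm~\ref{alg:main}. It forecasts $M_n$, uses the forecasts to estimate $K$, selects a target in the estimated region, and steers the average loss vector towards that target. Lemma~\ref{lem:forecast} constructs the forecasts. Theorem~\ref{thm:track} shows that any targets approaching $K$ can be tracked. Lemma~\ref{lem:select} analyzes the targets of FST, and Theorem~\ref{thm:main} combines these results.

Morvai and Weiss \cite{MorvaiW2011} showed that, for forecasting the conditional mean given the \emph{observed} past in Ces\`aro mean, an $L\log L$ moment suffices and a first moment does not. We forecast the conditional mean given the \emph{infinite} past, and for this a first moment is enough. The tails are controlled by never letting the total probability assigned to a set exceed the number of visits to that set.

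\begin{lemma}[Forecasting under a first moment]
\label{lem:forecast}
Let $H$ be a Borel map from $\cX$ into a separable Banach space. There are measurable forecasts $\hat H_n=\hat H_n(X_1^{n-1})$ such that, for every stationary and ergodic process with $\E\|H(X_0)\|<\infty$,
\[
\frac1N\sum_{n=1}^N\bigl\|\hat H_n-\E[H(X_n)\mid\cF_{n-1}]\bigr\|\to0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
All sums over time in this proof start at $1$.

\emph{Step 1: indicators.} Fix a Borel set $A\subset\cX$, and put $I_n=\one_A(X_n)$ and $q_n=\E[I_n\mid\cF_{n-1}]$. Take a refining sequence of finite partitions that generates the $\sigma$-algebra of $\cX$. An expert of order $k$ is a function, with values in $\mathbb Q\cap[0,1]$, of the cells of the $k$th partition that contain the last $k$ observations. It outputs $0$ in rounds $n\le k$. Enumerate the experts of all orders by $i\ge1$, let $f_{i,n}$ be their outputs, and set
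\[
\alpha_{i,n}=2^{-i}\exp\Bigl(-\frac12\sum_{t<n}(f_{i,t}-I_t)^2\Bigr),\qquad
\hat q_n=\frac{\sum_i\alpha_{i,n}f_{i,n}}{\sum_i\alpha_{i,n}} .
\]
The function $v\mapsto e^{-(v-I_n)^2/2}$ is concave on $[0,1]$, so $\sum_i\alpha_{i,n+1}\le e^{-(\hat q_n-I_n)^2/2}\sum_i\alpha_{i,n}$. Iterating gives, for every $i$,
\[
\sum_{n\le N}(\hat q_n-I_n)^2\le\sum_{n\le N}(f_{i,n}-I_n)^2+2i\ln2 .
\]
By martingale convergence, $q_0$ can be approximated in $L^2$ by experts applied to $(X_{-k},\ldots,X_{-1})$. The ergodic theorem therefore yields
\[
\limsup_N\frac1N\sum_{n\le N}(\hat q_n-I_n)^2\le\E(q_0-I_0)^2=\lim_N\frac1N\sum_{n\le N}(q_n-I_n)^2\quad\text{a.s.}
\]
In the identity
\[
(\hat q_n-q_n)^2=(\hat q_n-I_n)^2-(q_n-I_n)^2+2(\hat q_n-q_n)(I_n-q_n)
\]
the last term is a bounded martingale difference. Averaging and applying the Cauchy--Schwarz inequality, we get $\sum_{n\le N}|\hat q_n-q_n|=o(N)$ almost surely.

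\emph{Step 2: capping.} Define recursively
\[
\tilde q_n=\min\Bigl\{\hat q_n,\ \sum_{t<n}I_t-\sum_{t<n}\tilde q_t\Bigr\}.
\]
By induction, $0\le\tilde q_n\le\hat q_n$ and
\begin{equation}
\label{eq:cap}
\sum_{n\le N}\tilde q_n\le\sum_{n<N}I_n\quad\text{for all }N.
\end{equation}
If $n$ is the last round up to $N$ with $\tilde q_n<\hat q_n$, then
\[
\sum_{t\le N}(\hat q_t-\tilde q_t)=\sum_{t\le n}\hat q_t-\sum_{t<n}I_t .
\]
If there is no such round, the left side is zero. By Step 1 and the ergodic theorem, both sums on the right equal $n\Prob(X_0\in A)+o(n)$. The maximum of their absolute difference over $n\le N$ is therefore $o(N)$, and so
\begin{equation}
\label{eq:qtilde}
\sum_{n\le N}|\tilde q_n-q_n|=o(N)\quad\text{a.s.}
\end{equation}

\emph{Step 3: general $H$.} By separability there are countably valued Borel maps $H_k$, $k\ge0$, with $\|H_k-H\|\le2^{-k}$ everywhere. Split each term of $H=H_0+\sum_{k\ge1}(H_k-H_{k-1})$ over its level sets. This gives Borel sets $A_j$ and vectors $v_j$, independent of the process, with
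\[
H(x)=\sum_{j\ge1}\one_{A_j}(x)v_j,\qquad\sum_{j\ge1}\one_{A_j}(x)\|v_j\|\le\|H(x)\|+4 .
\]
Let $q_{j,n}$ and $\tilde q_{j,n}$ be the quantities above for $A=A_j$, and define $\hat H_n=\sum_j\tilde q_{j,n}v_j$. By \eqref{eq:cap} this series converges absolutely for every history. By dominated convergence, $\E[H(X_n)\mid\cF_{n-1}]=\sum_jq_{j,n}v_j$. Put $\rho_J=\sum_{j>J}\one_{A_j}\|v_j\|$. Using \eqref{eq:cap} for all $j>J$, we obtain
\begin{multline*}
\sum_{n\le N}\bigl\|\hat H_n-\E[H(X_n)\mid\cF_{n-1}]\bigr\|
\le\sum_{j\le J}\|v_j\|\sum_{n\le N}|\tilde q_{j,n}-q_{j,n}|\\
+\sum_{n<N}\rho_J(X_n)+\sum_{n\le N}\E[\rho_J(X_n)\mid\cF_{n-1}].
\end{multline*}
By \eqref{eq:qtilde} and the ergodic theorem, the right side divided by $N$ tends almost surely to $2\E\rho_J(X_0)$. This tends to zero as $J\to\infty$, by dominated convergence.
\end{proof}

Let $\hat M_n$ be the forecast for $H=F$. We estimate $K$ by the Minkowski average
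\begin{equation}
\label{eq:Khat}
\hat K_n=\frac1n\sum_{t=1}^n\conv\hat M_t(\cY).
\end{equation}
This set is compact and convex, and the minimum of $\langle a,\cdot\rangle$ on it is $\frac1n\sum_{t=1}^ns(a,\hat M_t)$. The Hausdorff distance $d_H$ between two compact convex sets is the largest absolute difference of these minima over $|a|\le1$. Hence, for every admissible process,
\begin{equation}
\label{eq:haus}
d_H(\hat K_n,K)\le\frac{W_{0,n}}n+\frac1n\sum_{t=1}^n\|\hat M_t-M_t\|\to0\quad\text{a.s.}
\end{equation}

\begin{thm}[Tracking]
\label{thm:track}
Let $z_n\in\R^{m+1}$ be any targets computed from $X_1^{n-1}$ and possibly $\xi$. Starting from $R_0=0$, let
\[
y_n\in\arg\min_{y\in\cY}\langle R_{n-1},\hat M_n(y)\rangle,\qquad R_n=R_{n-1}+\hat M_n(y_n)-z_n .
\]
If the process is admissible and $\dist(z_n,K)\to0$ almost surely, then
\[
\bar\ell_N-\frac1N\sum_{n=1}^Nz_n\to0\quad\text{a.s.}
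\]
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:lln}(ii) and~\ref{lem:forecast}, it suffices to prove that $R_N=o(N)$ almost surely. Put
\[
D_n=\hat M_n(\cdot)-z_n,\qquad g_n=\|M_n\|+\kappa,\qquad e_n=\|\hat M_n-M_n\|+\dist(z_n,K).
\]
Almost surely, the averages of $e_n$ tend to zero and those of $g_n$ have a finite limit. In particular $\|D_n\|\le g_n+e_n=o(n)$. Moreover,
\begin{equation}
\label{eq:sD}
s(a,D_n)\le s(a,M_n)-\sigma(a)+e_n\qquad\text{for }|a|\le1 .
\end{equation}

Fix positive integers $L$ and $T$; they are used only in the analysis. The function $\psi(v)=\sqrt{L^2+|v|^2}$ is convex, and its gradient $v/\psi(v)$ has norm at most $1$ and is $1/L$-Lipschitz. Put $a_n=\nabla\psi(R_n)$. Since $a_{n-1}$ is a positive multiple of $R_{n-1}$, the choice of $y_n$ gives $\langle a_{n-1},D_n(y_n)\rangle=s(a_{n-1},D_n)$.

Consider a window $t<n\le t+T$. Put $\Gamma=\sum_{n=t+1}^{t+T}\|D_n\|$ and $\eta=\min\{2,\Gamma/L\}$. Any two of $a_t,\ldots,a_{t+T}$ are within $\eta$ of each other. By convexity, for $n$ in the window,
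\begin{align*}
\psi(R_n)-\psi(R_{n-1})&\le\langle a_n,D_n(y_n)\rangle\\
&\le s(a_{n-1},D_n)+\eta\|D_n\|\le s(a_t,D_n)+2\eta\|D_n\| .
\end{align*}
The function $\chi_L(x)=x\min\{2,x/L\}$ is nondecreasing and $4$-Lipschitz on $[0,\infty)$, and $\eta\Gamma=\chi_L(\Gamma)$. Summing over the window and using \eqref{eq:sD}, we get
\[
\psi(R_{t+T})-\psi(R_t)\le W_{t,T}+2\chi_L\Bigl(\sum_{n=t+1}^{t+T}g_n\Bigr)+9\sum_{n=t+1}^{t+T}e_n .
\]
Now sum over $t=0,\ldots,N-1$. Because $\|D_n\|=o(n)$, the left side becomes
\[
\sum_{i=0}^{T-1}\bigl(\psi(R_{N+i})-\psi(R_i)\bigr)\ge T|R_N|-o(N).
\]
The first two terms on the right are integrable, stationary and ergodic in $t$, and the third contributes $o(N)$. Therefore
\[
\limsup_N\frac{|R_N|}N\le\frac{\E W_{0,T}}T+\frac2T\,\E\chi_L(g_1+\cdots+g_T)\quad\text{a.s.}
\]
As $L\to\infty$ the last term vanishes by dominated convergence, since $\chi_L(x)\le2x$. Finally let $T\to\infty$ and apply Lemma~\ref{lem:lln}(i).
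\end{proof}

Constant targets show that every point of $K$ is the limiting loss vector of some deterministic strategy. Together with Theorem~\ref{thm:lower}, this shows that a process is feasible exactly when it has a $\gamma$-bounded strategy, and that $\V$ is the best value even for a player who knows the process.

It remains to choose the targets. The penalty on $d$ must diverge to enforce the constraints, but a penalty that grows too fast magnifies the error in \eqref{eq:haus}, whose rate is unknown. FST therefore goes back to a penalty $r$ whenever the rounded value of $\Phi_k(r)$ is one that it has not yet acted on. The list $\mathcal L$ has $k-1$ entries before stage $k$, so $r_k$ exists and is at most $k$.

\begin{lemma}[Selection]
\label{lem:select}
On the event that $d_H(\hat K_n,K)\to0$, the points $\zeta_k$ chosen by FST satisfy $\dist(\zeta_k,K)\to0$ and the following.
\begin{enumerate}
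\item[(i)] $d(\zeta_k)\to\min_Kd$.
\item[(ii)] If the process is feasible, then $\liminf_k\zeta_k^0=\V$.
\item[(iii)] If it is strictly feasible, then $\zeta_k^0\to\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $C_k=\hat K_{k!}$. Since $\zeta_k\in C_k$, we have $\dist(\zeta_k,K)\to0$. For fixed $r$, the sequence $\Phi_k(r)$ converges to $\min_{z\in K}(z^0+r\,d(z))$. So $\lfloor r\Phi_k(r)\rfloor$ takes finitely many values, and $r$ is selected finitely often. Thus $r_k\to\infty$.

(i) Comparing $\zeta_k$ with a minimizer of $d$ on $C_k$ gives
\[
\min_{C_k}d\le d(\zeta_k)\le\min_{C_k}d+\frac{\operatorname{diam}C_k}{r_k}.
\]
Both bounds tend to $\min_Kd$.

(ii) By (i), the limit points of the bounded sequence $\zeta_k$ lie in $K\cap\{d=0\}$, so $\liminf_k\zeta_k^0\ge\V$. For the reverse inequality, fix $r$ and take $k$ so large that $r_k>r$ and $\Phi_k(r)\le\V+1/r$. As $r_k>r$, the pair $(r,\lfloor r\Phi_k(r)\rfloor)$ was added to $\mathcal L$ at some stage $k'<k$. Then $r_{k'}=r$ and
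\[
\zeta_{k'}^0\le\Phi_{k'}(r)\le\Phi_k(r)+\frac1r\le\V+\frac2r .
\]
Different values of $r$ give different stages $k'$, so $\liminf_k\zeta_k^0\le\V$.

(iii) Fix $\varepsilon>0$. Mixing an optimal point of $K$ with a strictly feasible one, we find $z\in K$ with $z^0<\V+\varepsilon$ and $z^j<\gamma_j$ for all $j\ge1$. For all large $k$, some point of $C_k$ satisfies the same strict inequalities, and then $\zeta_k^0\le\Phi_k(r_k)<\V+\varepsilon$. Together with (ii), this proves the claim.
\end{proof}

\begin{thm}[Optimality of FST]
\label{thm:main}
For every admissible process, FST satisfies the following almost surely.
\begin{enumerate}
\item[(a)] $d(\bar\ell_N)\to\min_Kd$. In particular, FST is $\gamma$-bounded whenever some strategy is.
\item[(b)] If the process is feasible, then $\liminf_N\bar u_N=\V$.
\item[(c)] If the process is strictly feasible, then $\bar u_N\to\V$.
\item[(d)] If $\cY$ is a convex subset of a Euclidean space and all the functions $c_j(\cdot,x)$ are strictly convex, then $\bar u_N\to\V$ whenever the process is feasible.
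\end{enumerate}
Thus FST is $\gamma$-universal on the class of all strictly feasible admissible processes.
\end{thm}

\begin{proof}
Put $\bar z_N=\frac1N\sum_{n=1}^Nz_n$. By \eqref{eq:haus}, Lemma~\ref{lem:select} and Theorem~\ref{thm:track}, almost surely the targets are bounded and $\bar\ell_N-\bar z_N\to0$.

(a) By convexity, $d(\bar z_N)\le\frac1N\sum_{n=1}^Nd(z_n)\to\min_Kd$. Theorem~\ref{thm:lower} gives the matching lower bound, and it shows that $\min_Kd=0$ if some strategy is $\gamma$-bounded.

(b) For $N=(k+1)!-1$, all but a fraction of at most $1/(k+1)$ of the targets $z_1,\ldots,z_N$ equal $\zeta_k$. Along these times $\bar\ell_N-\zeta_k\to0$. Lemma~\ref{lem:select}(ii) gives $\liminf_N\bar u_N\le\V$. The reverse inequality follows from (a) and Theorem~\ref{thm:lower}.

(c) By Lemma~\ref{lem:select}(iii), $z_n^0\to\V$, and hence $\bar z_N^0\to\V$.

(d) By (c), we may assume that the process is not strictly feasible. Then $K$ is disjoint from the open convex set $\{z:z^j<\gamma_j,\ j=1,\ldots,m\}$. Separation gives a nonzero vector $a=(0,\theta)$, with $\theta\ge0$, such that $\langle a,z\rangle\ge\langle\theta,\gamma\rangle$ on $K$. Every point of $K\cap\{d=0\}$ therefore minimizes $\langle a,\cdot\rangle$ on $K$.

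Almost surely, $\langle a,M_0(\cdot)\rangle$ is an integral of strictly convex functions and has a unique minimizer $y^*$. By \eqref{eq:face}, applied to $b$ and $-b$ for every $b$, the only minimizer of $\langle a,\cdot\rangle$ on $K$ is $\E M_0(y^*)$. So $K\cap\{d=0\}$ is a single point. By (a) and Theorem~\ref{thm:lower}, $\bar\ell_N$ converges to it.
\end{proof}

Every process covered by the main theorem of \cite{UzielE2017} falls under part (c), and on it FST attains $\V\le\V^*$. For a fixed process, the feasible thresholds form a convex set whose interior points are strictly feasible. Part (c) therefore applies to Lebesgue-almost every feasible threshold.

Theorem~\ref{thm:track} also reduces universality on an arbitrary class to the estimation of one number.

\begin{corr}
\label{cor:estimate}
A class of feasible admissible processes has a $\gamma$-universal strategy if and only if there are estimators $v_n=v_n(X_1^{n-1},\xi)$ such that $v_n\to\V$ almost surely on every process in the class.
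\end{corr}

\begin{proof}
Given a strategy, take $v_n=\bar u_{n-1}$ for $n\ge2$. Given estimators, let $z_n$ minimize $|z^0-v_n|+d(z)$ over $\hat K_n$. By \eqref{eq:haus}, this minimum and $\dist(z_n,K)$ both tend to zero. Thus $z_n^0\to\V$ and $d(z_n)\to0$. By Theorem~\ref{thm:track} and the convexity of $d$, the strategy that tracks these targets is $\gamma$-universal.
\end{proof}

\section{Necessity of Strict Feasibility}
\label{sec:limits}

We now ask whether another strategy could replace the lower limit in Theorem~\ref{thm:main}(b) by a limit. In this section $\cX$ is finite and there is one constraint, $c=c_1$. Let $\Delta$ be the set of distributions on $\cX$, with the total variation distance $\|p-q\|_{\tv}\in[0,1]$. Write $u(y,p)$ and $c(y,p)$ for the expected losses under $p$, and define
\[
h(p)=\min_yc(y,p),\qquad w(p)=\min\{u(y,p):c(y,p)=h(p)\}.
\]
Thus $w$ is the best main loss among the actions that minimize the constraint loss. The function $h$ is $\Lambda$-Lipschitz with $\Lambda=2\max|c|$. The function $w$ is bounded, and it is lower semicontinuous because $\cY$ is compact.

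Let $\mu_n$ be the conditional law of $X_n$ given $\cF_{n-1}$. Apply Lemma~\ref{lem:region} with $a=(0,1)$ and $b=(1,0)$. It shows that a process is feasible if and only if $\E h(\mu_0)\le\gamma$, and strictly feasible if and only if $\E h(\mu_0)<\gamma$. For a feasible process it also gives
\begin{equation}
\label{eq:boundary}
\V\le\E w(\mu_0),\qquad\text{with equality if }\E h(\mu_0)=\gamma .
\end{equation}
If $\gamma$ lies outside the interval $h(\Delta)$, every feasible process is strictly feasible and Theorem~\ref{thm:main} applies. Call $\gamma$ \emph{critical} if it lies in the interior of $h(\Delta)$, or if $h$ is identically $\gamma$. These cases cover all thresholds except at most two.

The counterexamples will come from the following family. Let $\Omega$ be the group of $2$-adic integers and let $\nu$ be its Haar measure, under which the binary digits are independent and fair. A \emph{schedule} is a measurable map $\pi:\Omega\to\Delta$. The process $\Prob_\pi$ is obtained by drawing $\omega\sim\nu$ and then drawing the $X_n$ independently with laws $\pi(\omega+n)$. Put $\|\pi-\pi'\|_1=\int\|\pi-\pi'\|_{\tv}\,d\nu$, and let $\tv_n(\pi,\pi')$ be the total variation distance between the laws of $X_1^n$ under $\Prob_\pi$ and $\Prob_{\pi'}$.

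\begin{lemma}[Schedules]
\label{lem:schedule}
The process $\Prob_\pi$ is stationary and ergodic, and $\mu_0=\pi(\omega)$ almost surely. Moreover, $\tv_n(\pi,\pi')\le n\|\pi-\pi'\|_1$.
\end{lemma}

\begin{proof}
The process is a factor of the product of the ergodic translation $\omega\mapsto\omega+1$ and an i.i.d.\ sequence of uniform variables. The latter is mixing, so the product is ergodic.

Given $\omega$ and $\cF_{-1}$, the law of $X_0$ is $\pi(\omega)$. It thus suffices to recover $\pi(\omega)$ from the past. Translation by $-2^r$ is ergodic on each residue class modulo $2^r$. By the ergodic theorem and the strong law for bounded independent variables, the empirical distribution of $X_{-2^r},X_{-2\cdot2^r},\ldots$ converges almost surely to $\E[\pi(\omega)\mid\omega\bmod2^r]$. As $r\to\infty$, these limits converge almost surely to $\pi(\omega)$.

For the last claim, use the same $\omega$ for both processes and couple the observations one at a time.
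\end{proof}

\begin{thm}[Universality on all feasible processes]
\label{thm:dichotomy}
Let $\cX$ be finite and $m=1$.
\begin{enumerate}
\item[(a)] If $w$ is continuous, then for every $\gamma$ some deterministic strategy is $\gamma$-universal on all feasible processes.
\item[(b)] If $w$ is not continuous and $\gamma$ is critical, then there is a $\delta>0$ with the following property. For every strategy, possibly randomized, that is $\gamma$-bounded on all feasible processes, there is a feasible process on which
\[
\limsup_N\bar u_N\ge\V+\delta\quad\text{a.s.}
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Apply Lemma~\ref{lem:forecast} to the map that sends $x$ to the point mass at $x$. Let $\hat\mu_n$ be the Euclidean projection of the forecast onto $\Delta$. Then $\frac1N\sum_{n=1}^N|\hat\mu_n-\mu_n|\to0$. Since $w$ is bounded and uniformly continuous,
\[
\hat w_n:=\frac1n\sum_{t=1}^nw(\hat\mu_t)\to\E w(\mu_0)\quad\text{a.s.}
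\]
Let $z_n$ be the targets of FST and put $v_n=\min\{z_n^0,\hat w_n\}$. On a feasible process, Lemma~\ref{lem:select}(ii) and \eqref{eq:boundary} give $\liminf_nv_n\ge\V$. If the process is strictly feasible, then $z_n^0\to\V$. Otherwise $\hat w_n\to\V$ by \eqref{eq:boundary}. In both cases $v_n\to\V$, and the construction of Corollary~\ref{cor:estimate} applies, with no seed.

(b) Since $w$ is lower semicontinuous but not continuous, there are $p\in\Delta$ and $\beta>0$ such that $p$ lies in the closure of
\[
U=\{p'\in\Delta:w(p')\ge w(p)+\beta\}.
\]
We construct a process whose conditional law is $p$ for a positive fraction of the time, but which at infinitely many horizons appears to use a point of $U$ instead.

Because $\gamma$ is critical, there is a $\tau>0$ with the following property:
\begin{quote}
$(*)$ If $0<t<1$, $\bar h\in h(\Delta)$ and $(1-t)|\bar h-\gamma|\le\tau t$, then $(1-t)\bar h+t\,h(b)=\gamma$ for some $b\in\Delta$.
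\end{quote}
Indeed, take $[\gamma-\tau,\gamma+\tau]\subset h(\Delta)$, or any $\tau$ if $h$ is constant. Fix a negative power of two, $\varepsilon\le1/2$, with $3\Lambda\varepsilon\le\tau$. For $k\ge1$ put $t_k=2^{-k}$ and $\varepsilon_k=\varepsilon t_k$.

Given the strategy, we define points $p_k\in U$, schedules $\pi_k$ and decreasing sets $A_k\subset\Omega$. Both $\pi_k$ and $A_k$ will depend on finitely many digits, and they will satisfy
\begin{equation}
\label{eq:invariant}
p_k\ge(1-\varepsilon_k)p,\qquad\pi_k=p_k\text{ on }A_k,\qquad\int h(\pi_k)\,d\nu=\gamma .
\end{equation}
The first inequality is coordinatewise. Since $\cX$ is finite, it holds for all $p_k$ close enough to $p$. It implies $\|p_k-p\|_{\tv}\le\varepsilon_k$.

\emph{The first schedule.} Choose $p_1\in U$ with $p_1\ge(1-\varepsilon_1)p$, and let $A_1$ be a residue class modulo $1/\varepsilon$. Property $(*)$ applies with $t=1-\varepsilon$ and $\bar h=h(p_1)$, because $\varepsilon\Lambda\le\tau(1-\varepsilon)$. Set $\pi_1=p_1$ on $A_1$ and $\pi_1=b$ elsewhere, with $b$ given by $(*)$.

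\emph{The inductive step.} By Lemma~\ref{lem:schedule} and \eqref{eq:boundary}, $\Prob_{\pi_k}$ is feasible with value $\V_k=\int w(\pi_k)\,d\nu$. The strategy is $\gamma$-bounded on it. By Theorem~\ref{thm:lower} there is an $n_k>n_{k-1}$, where $n_0=0$, with
\begin{equation}
\label{eq:wait}
\Prob_{\pi_k}(\bar u_{n_k}<\V_k-t_k)\le t_k .
\end{equation}
Write $p_k=(1-\varepsilon_k)p+\varepsilon_kq_k$ with $q_k\in\Delta$. Choose $p_{k+1}\in U$ with
\[
p_{k+1}\ge(1-\varepsilon_{k+1})p,\qquad\|p_{k+1}-p\|_{\tv}\le t_k/n_k .
\]
Let $B\ge n_k/t_k$ be a power of two such that $\pi_k$ and $A_k$ depend only on $\omega\bmod B$. Write $\omega=i+B\omega'$ with $0\le i<B$ and $\omega'\in\Omega$. Then $i$ and $\omega'$ are independent and uniform. From disjoint finite groups of digits of $\omega'$, form independent Bernoulli variables $O,Z_0,\ldots,Z_{B-1}$, where $O$ has mean $t_k$ and the others have mean $\varepsilon_k$. Define
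\[
\pi'(\omega)=\begin{cases}
\pi_k(\omega),&\omega\notin A_k,\\
q_k,&\omega\in A_k,\ Z_i(\omega')=1,\\
p_{k+1},&\omega\in A_k,\ Z_i(\omega')=0 .
\end{cases}
\]
Then $\|\pi'-\pi_k\|_1\le\varepsilon_k+\|p_{k+1}-p_k\|_{\tv}\le3\varepsilon_k$. The number $\bar h=\int h(\pi')\,d\nu$ lies in $h(\Delta)$ and satisfies $|\bar h-\gamma|\le3\Lambda\varepsilon_k\le\tau t_k$. Take $b$ from $(*)$ with $t=t_k$, and set
\[
\pi_{k+1}=\begin{cases}\pi',&O=0,\\ b,&O=1,\end{cases}
\qquad A_{k+1}=A_k\cap\{Z_i=0,\ O=0\}.
\]
As $O$ is independent of $\pi'$, we have $\int h(\pi_{k+1})\,d\nu=(1-t_k)\bar h+t_kh(b)=\gamma$. Thus \eqref{eq:invariant} holds for $k+1$. Also $\nu(A_{k+1})=(1-\varepsilon_k)(1-t_k)\nu(A_k)$.

We claim that
\begin{equation}
\label{eq:close}
\tv_{n_k}(\pi_k,\pi_{k+1})\le3t_k .
\end{equation}
Outside an event of probability at most $n_k/B+t_k\le2t_k$, we have $i+n_k<B$ and $O=0$. Condition on such an $i$ and on $O=0$. The points $\omega+1,\ldots,\omega+n_k$ share the same $\omega'$, and they use the independent variables $Z_{i+1},\ldots,Z_{i+n_k}$. So $X_1,\ldots,X_{n_k}$ are conditionally independent under both processes. If $i+n\notin A_k$, then $X_n$ has the same conditional law under both. If $i+n\in A_k$, its two laws are $p_k$ and $(1-\varepsilon_k)p_{k+1}+\varepsilon_kq_k$, which are within $t_k/n_k$ of each other. Summing over $n$ proves \eqref{eq:close}.

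\emph{The limit.} Let $A=\bigcap_kA_k$ and
\[
\delta=\beta\,\nu(A)=\beta\varepsilon\prod_{k\ge1}(1-\varepsilon_k)(1-t_k)>0 .
\]
This number does not depend on the strategy. On $A$ we have $\pi_k=p_k\to p$. Outside $A_k$, step $k$ changes the schedule only where $O=1$, a set of measure $t_k$. By the Borel--Cantelli lemma, $\pi_k(\omega)$ is eventually constant for almost every $\omega\notin A$. Hence $\pi_k$ converges to a schedule $\pi$, almost everywhere and in $\|\cdot\|_1$.

By continuity of $h$, $\int h(\pi)\,d\nu=\gamma$. So $\Prob_\pi$ is feasible, with value $\V=\int w(\pi)\,d\nu$. On $A$ we have $w(\pi_k)\ge w(\pi)+\beta$, and almost everywhere off $A$ we have $w(\pi_k)=w(\pi)$ eventually. Bounded convergence gives
\[
\liminf_k\V_k\ge\V+\delta .
\]
Since the horizons increase, \eqref{eq:close} and Lemma~\ref{lem:schedule} give $\tv_{n_k}(\pi_k,\pi)\le\sum_{j\ge k}3t_j=6t_k$. Adjoining the independent seed does not change this distance. By \eqref{eq:wait},
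\[
\Prob_\pi(\bar u_{n_k}<\V_k-t_k)\le7t_k .
\]
These bounds are summable, so $\liminf_k\bar u_{n_k}\ge\V+\delta$ almost surely under $\Prob_\pi$.
\end{proof}

For example, let $\cX=\{0,1\}$, $\cY=[0,1]$, $u(y,x)=y$ and $c(y,x)=|y-x|$. The player wants to raise as few alarms as possible while keeping the error rate at most $\gamma$. If $p$ denotes the probability of a one, then $h(p)=\min\{p,1-p\}$ and $w(p)=\one\{p>1/2\}$. For every $\gamma\in(0,1/2)$, no strategy is $\gamma$-universal on all feasible processes. So the lower limit in Theorem~\ref{thm:main}(b) cannot be replaced by a limit, even for binary processes and losses that are affine in the action.

\section{Concluding Remarks}

We have shown that a single deterministic strategy attains the optimal constrained average loss on every strictly feasible stationary and ergodic process whose losses have an integrable envelope. This settles the existence of universal strategies in the unbounded case left open in \cite{UzielE2017}; we make no claim about MHA itself on unbounded processes. On the boundary of feasibility our strategy keeps the constraints and attains the optimal value as a lower limit, and Theorem~\ref{thm:dichotomy} shows that convergence cannot be guaranteed there in general.

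Our guarantees are asymptotic, and the forecaster uses countably many experts, so we obtain neither finite-sample bounds nor an efficient implementation. It would be interesting to find an explicit criterion, like the continuity of $w$, for several constraints or infinite alphabets. By Corollary~\ref{cor:estimate}, this amounts to deciding when the value $\V$ can be estimated consistently.

\begin{thebibliography}{99}

\bibitem{Algoet1992}
P.~Algoet.
\newblock Universal schemes for prediction, gambling and portfolio selection.
\newblock {\em The Annals of Probability}, 20(2):901--941, 1992.

\bibitem{Algoet1994}
P.~Algoet.
\newblock The strong law of large numbers for sequential decisions under uncertainty.
\newblock {\em IEEE Transactions on Information Theory}, 40(3):609--633, 1994.

\bibitem{AliprantisB2006}
C.~Aliprantis and K.~Border.
\newblock {\em Infinite Dimensional Analysis}.
\newblock Springer, third edition, 2006.

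\bibitem{ArtsteinV1975}
Z.~Artstein and R.~Vitale.
\newblock A strong law of large numbers for random compact sets.
\newblock {\em The Annals of Probability}, 3(5):879--882, 1975.

\bibitem{Bailey1976}
D.~Bailey.
\newblock {\em Sequential Schemes for Classifying and Predicting Ergodic Processes}.
\newblock PhD thesis, Stanford University, 1976.

\bibitem{Blackwell1956}
D.~Blackwell.
\newblock An analog of the minimax theorem for vector payoffs.
\newblock {\em Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem{GyorfiL2005}
L.~Gy{\"o}rfi and G.~Lugosi.
\newblock Strategies for sequential prediction of stationary time series.
\newblock In {\em Modeling Uncertainty}, pages 225--248. Springer, 2005.

\bibitem{MahdaviYJ2013}
M.~Mahdavi, T.~Yang, and R.~Jin.
\newblock Stochastic convex optimization with multiple objectives.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 1115--1123, 2013.

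\bibitem{MannorTY2009}
S.~Mannor, J.~Tsitsiklis, and J.Y.~Yu.
\newblock Online learning with sample path constraints.
\newblock {\em Journal of Machine Learning Research}, 10:569--590, 2009.

\bibitem{MorvaiW2011}
G.~Morvai and B.~Weiss.
\newblock Nonparametric sequential prediction for stationary processes.
\newblock {\em The Annals of Probability}, 39(3):1137--1160, 2011.

\bibitem{MYG1996}
G.~Morvai, S.~Yakowitz, and L.~Gy{\"o}rfi.
\newblock Nonparametric inference for ergodic, stationary time series.
\newblock {\em The Annals of Statistics}, 24(1):370--379, 1996.

\bibitem{Neely2010}
M.~Neely.
\newblock Universal scheduling for networks with arbitrary traffic, channels, and mobility.
\newblock arXiv:1001.0960, 2010.

\bibitem{Nobel2003}
A.~Nobel.
\newblock On optimal sequential prediction for general processes.
\newblock {\em IEEE Transactions on Information Theory}, 49(1):83--98, 2003.

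\bibitem{OrnsteinW1990}
D.~Ornstein and B.~Weiss.
\newblock How sampling reveals a process.
\newblock {\em The Annals of Probability}, 18(3):905--930, 1990.

\bibitem{Ryabko1988}
B.~Ryabko.
\newblock Prediction of random sequences and universal coding.
\newblock {\em Problems of Information Transmission}, 24(2):87--96, 1988.

\bibitem{UzielE2017}
G.~Uziel and R.~El-Yaniv.
\newblock Multi-objective non-parametric sequential prediction.
\newblock arXiv:1703.01680, 2017.

\bibitem{UzielE2017b}
G.~Uziel and R.~El-Yaniv.
\newblock Growth-optimal portfolio selection under {CVaR} constraints.
\newblock arXiv:1705.09800, 2017.

\bibitem{YuNW2017}
H.~Yu, M.~Neely, and X.~Wei.
\newblock Online convex optimization with stochastic constraints.
\newblock In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{YuLL2026}
K.~Yu, J.~Lee, and D.~Lee.
\newblock Constrained online convex optimization without {S}later's condition.
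\newblock arXiv:2606.31480, 2026.

\end{thebibliography}
\end{document}
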